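# From Symmetry to Error Correction: Conservation Laws and Negative Charges in Bipartite and Two-Action Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a network zero-sum game with an interior equilibrium, continuous-time Follow-the-Regularized-Leader conserves an energy even when some agents carry a negative charge and so reverse their utilities. The standard recurrence and periodicity theorems, however, require all charges to have one sign. We determine how far this requirement can be relaxed in networks that are bipartite or have two actions per agent. Recurrence survives every choice of regularizers and every reversal of charges within a set of agents exactly when the others can offset each pure commitment of that set with fully mixed strategies. As a consequence, tolerating any $t\ge2$ reversals among $n$ agents requires at least $\frac19t\ln(en/t)$ independent linear conservation laws. For any fixed number of actions, we construct networks that match this bound up to a constant. For symmetric networks with an even number of layers, whose base game has a unique, fully mixed equilibrium, we find the exact threshold. For Rock-Paper-Scissors, fewer than one third of each layer may be reversed.

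## 1. Introduction

Regularized learning in a network zero-sum game with an interior equilibrium is recurrent: almost every trajectory keeps returning close to its starting point (Piliouras & Shamma, 2014; Mertikopoulos et al., 2018). The dynamics preserve volume and conserve a convex energy that keeps trajectories bounded. The same mechanism appears in the Hamiltonian description of these games (Hofbauer, 1996; Bailey & Piliouras, 2019) and in the extension of recurrence to harmonic games (Legacci et al., 2024).

Nagarajan et al. (2020) rescale each agent's utility by a *charge* of either sign. They show that an energy is still conserved, and that symmetric agents contribute further conservation laws. For two layers of two-action agents they deduce periodicity, provided that all charges have the same sign. With mixed signs, some edges become coordination games, and the energy is a difference of convex functions that need not confine the dynamics. Mixtures of coordination and competition have been analyzed on a triangle (Nagarajan et al., 2018), but we know of no recurrence criterion for large networks with mixed charges. We therefore ask: *How many conservation laws does a game need in order to withstand a given number of negative charges?*

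**Our approach.** We treat linear conservation laws as the parity checks of an error-correcting code. A negatively charged agent can gain large negative energy while her neighbors gain large positive energy. The checks can forbid this exchange by tying her cumulative payoffs to those of sufficiently many other agents. For two actions and a uniform equilibrium, the condition that results is the *null space property* of $\ell_1$ decoding (Gribonval & Nielsen, 2003; Candès & Tao, 2005; Cohen et al., 2009). An unbounded energy level does not by itself rule out recurrence, so the main step is to construct escaping trajectories when the condition fails.

**Our setting.** We consider pairwise zero-sum network games with an interior equilibrium. Agents use continuous-time Follow-the-Regularized-Leader (FTRL), with possibly different strongly convex regularizers. An agent with a negative charge is a **dissenter**. A game **tolerates** a set $T$ if its dynamics are recurrent for all regularizers and all charges whose dissenters lie in $T$.

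**Our results.** We first give a condition on the equilibrium set that implies tolerance in every network. It is also necessary if the network is bipartite or the agents of $T$ have two actions (Theorem 2).

We then apply the condition to symmetric layered networks whose base game has a unique, fully mixed equilibrium. Recurrence holds if the fraction of dissenters in each layer is below that layer's smallest equilibrium probability. This threshold for tolerance is exact when the number of layers is even (Theorem 8). For replicator dynamics with two layers and two actions, we replace the same-sign hypothesis of Nagarajan et al. (2020, Theorem 6) by a necessary and sufficient condition (Theorem 9).

Our main lower bound concerns bipartite or two-action networks on $n$ agents. Tolerating every set of $t\ge2$ agents requires $\Omega(t\ln(en/t))$ linear conservation laws, and every agent whose strategy can move needs more than $2t$ neighbors (Theorem 10). This limits the reverse-engineering program of Nagarajan et al. (2020, Theorem 7), which seeks sparse games with small equilibrium sets. For a fixed number of actions and even $n$, the bound on conservation laws is attained up to a constant, with any prescribed interior equilibrium (Theorem 11). Thus $O(\log n)$ laws protect against any constant number of dissenters, whereas a symmetric layered network of width at least two has at least $n/2$.

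## 2. Preliminaries

This section fixes coordinates for the dynamics and identifies the conservation laws that we count.

### 2.1. Network Zero-Sum Games with Charges

There is a set $V$ of $n$ agents, each with a finite set of at least two actions. The payoff matrices satisfy $A^{ji}=-(A^{ij})^{\mathsf T}$ and $A^{ii}=0$. Constant-sum edges reduce to this case by subtracting constants. At a mixed profile $x$, agent $i$ has payoff vector $v_i(x)=\sum_jA^{ij}x_j$. If her charge is $\lambda_i\ne0$, she receives $v_i(x)/\lambda_i$ instead.

A profile $x$ is an **equalizer** if every $v_i(x)$ is a constant vector. Whatever the charges, the interior Nash equilibria are exactly the fully mixed equalizers. *Throughout, we assume that one exists*, and we fix such a profile $x^*$.

### 2.2. Follow the Regularized Leader

Agent $i$ has a continuous, strongly convex regularizer $h_i$ on her simplex. Its conjugate is $h_i^*(y)=\max_{x_i}\{\langle y,x_i\rangle-h_i(x_i)\}$, and the maximizer $Q_i(y)=\nabla h_i^*(y)$ is Lipschitz in $y$. The dynamics are

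$$\dot y_i=v_i(x)/\lambda_i,\qquad x_i=Q_i(y_i).\tag{FTRL}$$

Negative entropy gives the replicator dynamics. For $h_i=\frac12\|\cdot\|_2^2$, the map $Q_i$ is Euclidean projection onto the simplex.

Adding a constant vector to $y_i$ does not change $x_i$. We therefore use the **scores** $z_i=\lambda_iP_iy_i$, where $P_i=I-\mathbf 1(x_i^*)^{\mathsf T}$. They lie in

$$Z=\bigoplus_iZ_i,\qquad Z_i=\{z_i:\langle x_i^*,z_i\rangle=0\}.$$

Let $M$ be the skew-symmetric matrix with blocks $P_iA^{ij}P_j^{\mathsf T}$. Since $P_j^{\mathsf T}x_j=x_j-x_j^*$ and $P_iv_i(x^*)=0$, we have $(Mx)_i=P_iv_i(x)$. So $x$ is an equalizer exactly when $Mx=0$, and the dynamics become

$$\dot z=Mx,\qquad x_i=Q_i(z_i/\lambda_i).\tag{1}$$

Time is denoted by $\tau$. A point $z(0)$ is *recurrent* if $z(\tau)\to z(0)$ along some sequence $\tau\to\infty$. The dynamics are recurrent if almost every point of $Z$ is. Recurrence of scores implies recurrence of strategies. For replicator dynamics the two are equivalent, and $\|z\|\to\infty$ means that $x$ approaches the boundary.

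Every $z_i\in Z_i$ satisfies $\min z_i\le0\le\max z_i$. We write $\operatorname{osc}z_i=\max z_i-\min z_i$ and use the norm $\|z\|=\sum_i\operatorname{osc}z_i$. Then $\sum_i|\langle x_i,z_i\rangle|\le\|z\|$ for every profile $x$.

### 2.3. Conservation Laws

In these coordinates, the invariant of Nagarajan et al. (2020, Theorem 1) is

$$H(z)=\sum_i\lambda_ih_i^*(z_i/\lambda_i).$$

It is conserved because $\dot H=\langle x,Mx\rangle=0$. Define

$$C=\operatorname{im}M\subseteq Z,\qquad k=\dim Z-\dim C.$$

By (1), each orbit stays in a coset of $C$.

**Lemma 1.** *The space of conserved linear functionals on $Z$ has dimension $k$. So does the set of interior equilibria.*

*Proof.* Each functional is $\langle\delta,\cdot\rangle$ for a unique $\delta$ whose blocks each sum to zero. Such vectors form the image of $\operatorname{diag}(P_i^{\mathsf T})$, so $M$ maps them onto $C$. Every interior profile occurs in (1), so the velocities span $C$. Hence $\langle\delta,z\rangle$ is conserved exactly when $\delta\perp C$, and these $\delta$ form a space of dimension $k$. By skew-symmetry, $\delta\perp C$ means $M\delta=0$. For small $\delta$, this says that $x^*+\delta$ is an interior equilibrium. □

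The laws that Nagarajan et al. (2020, Theorem 2) derive from symmetry are of this linear kind.

## 3. Recurrence and Escape

We now relate a property of the dynamics to a property of the equalizers.

**Definition 1.** *The game **tolerates** $T\subseteq V$ if (1) is recurrent for all regularizers and all charges that are positive outside $T$.*

**Definition 2.** *The set $T$ is **compensable** if every pure profile of $T$ extends to an equalizer in which all agents outside $T$ are fully mixed.*

**Theorem 2.** *Consider the following statements.*

*(a) The set $T$ is compensable.*

*(b) All orbits are bounded, for all regularizers and all charges that are positive outside $T$.*

*(c) The game tolerates $T$.*

*In every network, (a) implies (b) and (c). If the network is bipartite, or every agent of $T$ has two actions, the three statements are equivalent.*

### 3.1. The Energy at Infinity

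Define the positively homogeneous, 1-Lipschitz function

$$\Phi_T(z)=\sum_{j\notin T}\max z_j+\sum_{i\in T}\min z_i.$$

Suppose that $T$ is exactly the set of dissenters, and let $\varphi_i$ be the $i$-th term of $\Phi_T$. The $i$-th term of $H$ is the maximum of $\langle\xi,z_i\rangle-\lambda_ih_i(\xi)$ over the simplex if $\lambda_i>0$, and the minimum if $\lambda_i<0$. In both cases it is attained at $x_i$. With $b=2\sum_i|\lambda_i|\max|h_i|$, it follows that

$$|H-\Phi_T|\le b,\qquad\sum_i|\langle x_i,z_i\rangle-\varphi_i|\le b.\tag{2}$$

The next lemma is a version, for products of simplices, of the duality between $\ell_1$ recovery and neighborly polytopes (Donoho, 2005).

**Lemma 3.** *(i) $\Phi_T\ge0$ on $C$ if and only if every pure profile of $T$ extends to an equalizer. (ii) $\Phi_T>0$ on $C\setminus\{0\}$ if and only if $T$ is compensable.*

*Proof.* For a pure profile $s$ of $T$, let $X_s$ be the face of the strategy space on which $T$ plays $s$. Put

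$$\Phi_s(z)=\max_{x\in X_s}\langle x,z\rangle=\sum_{j\notin T}\max z_j+\sum_{i\in T}z_{i,s_i},$$

so that $\Phi_T=\min_s\Phi_s$. Let $\pi$ be orthogonal projection onto $C$. Since $\ker M=C^\perp$, the equalizers are the profiles with $\pi x=0$. On $C$, the function $\Phi_s$ is the support function of the polytope $\pi X_s$. It is nonnegative exactly when $0\in\pi X_s$, which proves (i).

If $\Phi_s>0$ on $C\setminus\{0\}$, then $0$ is an interior point of $\pi X_s$ in $C$. It is therefore the image of a relative interior point of $X_s$. This proves one direction of (ii).

Conversely, let $T$ be compensable, and suppose that $\Phi_s(z)\le0$ for some $s$ and some $z\in C$. An equalizer $x$ in the relative interior of $X_s$ has $\langle x,z\rangle=0$, so it maximizes $\langle\cdot,z\rangle$ on $X_s$. Hence $z_j$ is constant, and thus zero, for every $j\notin T$. Pairing $z$ with an equalizer that extends an arbitrary $s'$ now gives $\sum_{i\in T}z_{i,s_i'}=0$. So the remaining blocks are constant too, and $z=0$. □

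*Proof that (a) implies (b) and (c).* Let $T'\subseteq T$ be the set of dissenters. By Lemma 3 and compactness, $\Phi_{T'}\ge\Phi_T\ge\gamma\|\cdot\|$ on $C$ for some $\gamma>0$. By (2),

$$H(z)\ge\gamma\|\pi z\|-\|z-\pi z\|-b.$$

The invariant sets $\{H\le R,\ \|z-\pi z\|\le R\}$ are therefore compact, and they exhaust $Z$. This proves (b).

The vector field (1) is Lipschitz, and its $i$-th block does not depend on $z_i$. Its flow thus preserves volume, as in Mertikopoulos et al. (2018). Poincaré's theorem says that almost every point is recurrent under a volume-preserving flow on a compact set. This proves (c). □

### 3.2. Escaping Orbits

The next two lemmas use the same initial conditions. Suppose that $T$ is the set of dissenters and that $\Phi_T(g)=-1$ for some $g\in C$. For large $R$, consider the open set of points

$$z(0)=Rg+w,\qquad w\in Z,\ \|w\|<1.$$

By (2) and conservation of $H$, at all times

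$$z(\tau)-w\in C,\qquad\Phi_T(z(\tau))\le-R+1+2b.\tag{3}$$

In bipartite networks we adapt the virial (Lagrange–Jacobi) argument of classical mechanics.

**Lemma 4.** *Let the network be bipartite with sides $V_1,V_2$, and let $T\subseteq V_1$ be the set of dissenters. Suppose that $\Phi_T$ takes a negative value on $C$. Then, for all regularizers and all magnitudes of the charges, $\|z(\tau)\|\to\infty$ on a nonempty open set of initial conditions.*

*Proof.* Use superscripts for the two sides, and write

$$M=\begin{pmatrix}0&W\\-W^{\mathsf T}&0\end{pmatrix}.$$

By (3), $\zeta=z-w$ satisfies $\zeta^1\in\operatorname{im}W$ and $\zeta^2\in\operatorname{im}W^{\mathsf T}$. Let $W^+$ be the pseudoinverse, and set $J=\langle W^+\zeta^1,\zeta^2\rangle$. The matrices $WW^+$ and $W^+W$ are the orthogonal projections onto these two images. Hence

$$\dot J=\langle x^2,\zeta^2\rangle-\langle x^1,\zeta^1\rangle\ge2\langle x^2,z^2\rangle-\langle x,z\rangle-1.$$

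There are no dissenters in $V_2$, so (2) gives $\langle x^2,z^2\rangle\ge-b$. It also gives $\langle x,z\rangle\le\Phi_T(z)+b$. By (3), $\dot J\ge R-2-5b$, which is positive for large $R$. Thus $J\to\infty$, and so $\|z\|\to\infty$. □

This argument needs the bipartition. On a general graph we choose a minimal set of dissenters, and show that none of them can ever change her preferred action.

**Lemma 5.** *Let $T$ be inclusion-minimal among the sets for which $\Phi_T$ takes a negative value on $C$. Suppose that $T$ is the set of dissenters and that each of its agents has two actions. Then, for all regularizers and all magnitudes of the charges, $\|z(\tau)\|$ grows linearly on a nonempty open set of initial conditions.*

*Proof.* For $i\in T$ we have

$$\operatorname{osc}z_i=\Phi_{T\setminus\{i\}}(z)-\Phi_T(z).$$

By minimality, $\Phi_{T\setminus\{i\}}\ge0$ on $C$. Hence $\operatorname{osc}g_i\ge1$, and (3) gives

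$$\operatorname{osc}z_i(\tau)\ge R-2-2b>0\quad\text{for all }\tau.$$

Let $s_i$ be the action that minimizes $g_i$. It also minimizes $z_i(0)$. The two scores of agent $i$ never meet, so $s_i$ minimizes $z_i(\tau)$ forever. By (2), she plays the other action with probability at most $b/(R-2-2b)$. For large $R$ we obtain

$$\langle g,x(\tau)\rangle\le\Phi_T(g)+\frac{b\|g\|}{R-2-2b}\le-\frac12.$$

Write $g=M\eta$. Skew-symmetry gives

$$\frac{d}{d\tau}\langle\eta,z\rangle=-\langle g,x\rangle,\tag{4}$$

so $\langle\eta,z\rangle$ grows at rate at least $1/2$. □

It remains to treat the borderline case. This is the only step that needs particular regularizers.

**Lemma 6.** *In any network, suppose that $\Phi_T\ge0$ on $C$ and that $\Phi_T(g)=0$ for some nonzero $g\in C$. Give the agents of $T$ charge $-1$ and the Euclidean regularizer. Give all others charge $1$ and the entropic regularizer. Then a nonempty open set of points is non-recurrent and has unbounded orbits.*

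*Proof.* Choose $s$ with $\Phi_s(g)=0$. Some $j\notin T$ has $g_j\ne0$, since otherwise $\Phi_T(g)=\sum_{i\in T}\min g_i<0$.

Consider the *frozen* system, obtained from (1) by making $T$ play $s$ regardless of its scores. It conserves $\sum_{j\notin T}h_j^*(z_j)+\sum_{i\in T}z_{i,s_i}$, whose derivative is again $\langle x,Mx\rangle$. This function is within $b$ of $\Phi_s$. If $\|z(0)\|<1$, then $\Phi_s(z(\tau))\le1+2b$ and $\Phi_T(z(\tau))\ge-1$. Subtracting gives

$$\sum_{i\in T}\bigl(z_{i,s_i}(\tau)-\min z_i(\tau)\bigr)\le2+2b.$$

Let $d\in Z$ vanish outside $T$ and satisfy $d_{i,a}-d_{i,s_i}=3+2b$ for $i\in T$ and $a\ne s_i$. In the vector $-(z_i(\tau)+d_i)$, coordinate $s_i$ exceeds every other coordinate by at least $1$. Its Euclidean projection onto the simplex is therefore the pure strategy $s_i$. So $z(\tau)+d$ solves the true system (1).

Along this solution, $x\in X_s$ and $x_j$ is fully mixed. Since $g_j$ is not constant, $\langle g,x\rangle<\Phi_s(g)=0$. With $g=M\eta$, equation (4) shows that $\langle\eta,z\rangle$ is strictly increasing, which excludes recurrence. If the orbit were bounded, $x_j$ would stay away from the boundary. The rate of increase would then be bounded below by a positive constant, a contradiction. □

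*End of the proof of Theorem 2.* Suppose that (a) fails. By Lemma 3, either Lemma 6 applies or $\Phi_T$ takes a negative value on $C$. Assume the latter.

If the agents of $T$ have two actions, apply Lemma 5 to a minimal subset of $T$ with this property. If the network is bipartite, then $C=\operatorname{im}W\oplus\operatorname{im}W^{\mathsf T}$ and $\Phi_T$ is additive over the two summands. So it is negative somewhere on one of them, say the first, and Lemma 4 applies to $T\cap V_1$. In every case, (b) and (c) both fail. □

**Remark 1.** *If the interior equilibrium is unique, then $C=Z$, and $\Phi_{\{i\}}$ takes negative values for every $i$. In a bipartite or two-action network, any single dissenter then destroys recurrence, whatever the regularizers.*

### 3.3. Deciding Recurrence

Compensability involves exponentially many profiles. Unless P = NP, no efficient test can replace it.

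**Proposition 7.** *It is coNP-hard to decide whether replicator dynamics are recurrent in a given bipartite two-action network with rational payoffs, a uniform equilibrium and charges $\pm1$.*

*Proof.* Given a graph $(U,F)$ and a rational $\rho>0$, it is NP-complete to decide whether some nontrivial cut satisfies $|\partial S|\le\rho|S||U\setminus S|$ (Bonsma et al., 2012). Only polynomially many ratios are possible, so after slightly increasing $\rho$ we may assume that equality never holds.

Let $V_2=U$. Each edge of the game is a multiple of Matching Pennies. For each $\{a,a'\}\in F$, add to $V_1$ an agent joined to $a$ and $a'$ with weights $1$ and $-1$. For each pair $\{a,a'\}\subseteq U$, add a dissenter joined to them with weights $\rho$ and $-\rho$. All other charges are positive.

On $\operatorname{im}W^{\mathsf T}$, the function $\Phi_T$ is positive away from zero. The space $\operatorname{im}W$ is parametrized by $u\in\mathbb R^U$ modulo constants. With $S_\theta=\{a:u_a>\theta\}$, we have on this space

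$$\Phi_T=\sum_{\{a,a'\}\in F}|u_a-u_{a'}|-\rho\sum_{\{a,a'\}\subseteq U}|u_a-u_{a'}|=\int\bigl(|\partial S_\theta|-\rho|S_\theta||U\setminus S_\theta|\bigr)\,d\theta.$$

If there is no sparse cut, this is positive for nonconstant $u$, so Lemma 3 and Theorem 2 give recurrence. Otherwise it is negative at the indicator of a sparse cut, and Lemma 4 applies. □

## 4. Symmetric Layers and Periodic Orbits

We now turn to the layered networks of Nagarajan et al. (2020). There are $L\ge2$ layers of $K$ agents, and consecutive layers are completely joined. Every edge carries the same $m\times m$ zero-sum game $A$, with the odd layer as row player.

In this section we assume that $A$ has a unique equilibrium $(p,q)$, which is fully mixed. Let $p^\ell=p$ for odd $\ell$ and $p^\ell=q$ for even $\ell$, and let $x^*$ assign $p^\ell$ to every agent of layer $\ell$. Write $\mu_\ell$ for the smallest entry of $p^\ell$, and $t_\ell$ for the number of agents of $T$ in layer $\ell$.

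**Theorem 8.** *Such a network tolerates $T$ if $t_\ell<\mu_\ell K$ for every $\ell$. If $L$ is even, this condition is also necessary.*

*Proof.* Fix a pure profile of $T$, and let $c^\ell_a$ count the agents of $T$ in layer $\ell$ who play $a$. Let each remaining agent of that layer play

$$\frac{Kp^\ell-c^\ell}{K-t_\ell}.$$

This strategy is fully mixed when $t_\ell<\mu_\ell K$. Layer $\ell$ then has average strategy $p^\ell$, so the profile is an equalizer. Theorem 2 gives tolerance.

For the converse, suppose that a mixed strategy $y$ makes $Ay$ constant. The constant is $p^{\mathsf T}Ay$, which is the value of the game, so uniqueness gives $y=q$. The same argument applies to the row player.

Now consider any equalizer. Indifference of layer $1$ forces layer $2$ to have average $q$. Indifference of layer $3$ then forces the same for layer $4$, and so on. If $L$ is even, starting from layer $L$ shows likewise that every odd layer has average $p$.

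Let all agents of $T$ in layer $\ell$ play an action whose equilibrium probability is $\mu_\ell$. The rest of the layer must put total mass $\mu_\ell K-t_\ell$ on it. This rules out $t_\ell=K$, and full mixing forces $t_\ell<\mu_\ell K$. The network is bipartite, so Theorem 2 completes the proof. □

**Remark 2.** *The threshold is $1/2$ for Matching Pennies and $1/3$ for Rock-Paper-Scissors. Suppose that $L$ is even and that the dissenters lie in one layer and strictly exceed its threshold. Then Lemmas 3(i) and 4 give escape for every choice of regularizers.*

With two layers and two actions, we can classify each assignment of charges individually.

**Theorem 9.** *Let $L=m=2$, let $T$ be the set of dissenters, and let all agents use replicator dynamics. Almost all orbits are periodic if and only if either $t_\ell<\mu_\ell K$ for both layers, or $K-t_\ell<\mu_\ell K$ for both layers.*

*Proof.* Let $f_\ell\in Z$ assign the score $(p^\ell_2,-p^\ell_1)$ to each agent of layer $\ell$, and zero to the other layer. Then $M=\kappa(f_1f_2^{\mathsf T}-f_2f_1^{\mathsf T})$, where $\kappa\ne0$ because the base equilibrium is unique. On an invariant plane $z=w+u_1f_1+u_2f_2$, we have

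$$H=F_1(u_1)+F_2(u_2),\qquad\dot u_1=\kappa F_2'(u_2),\qquad\dot u_2=-\kappa F_1'(u_1).$$

Each $F_\ell$ is a linear combination of log-sum-exp functions, so it is analytic. At each end of the line, $F_\ell(u)=\alpha|u|+\text{const}+o(1)$, and its derivative converges accordingly. The two slopes $\alpha$ are the values $\Phi_T(\pm f_\ell)$, namely

$$\mu_\ell K-t_\ell\qquad\text{and}\qquad(1-\mu_\ell)K-t_\ell.$$

The stated condition says that all four slopes are positive or all four are negative.

If it holds, then $H$ has compact level sets and finitely many critical points on each plane. The critical levels have measure zero. Every other level is a union of closed curves without rest points, and these are periodic orbits.

Suppose next that some slope is zero, say that of $F_1$ at $+\infty$. On a nonempty open set of planes, $F_2'(v)\ne0$ for some $v$. Start with $u_1$ large and $u_2$ near $v$. Conservation of $H$ keeps $u_2$ near $v$ for as long as $u_1$ is large. So $\dot u_1$ stays bounded away from zero, and $u_1\to+\infty$ in one direction of time.

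In the remaining case, a slope of $F_1$ and a slope of $F_2$ have opposite signs. Orient the coordinates so that both occur at $+\infty$. For large $R$, the velocities $\dot u_1$ and $\dot u_2$ have the same sign and are bounded away from zero on $\{u_1,u_2>R\}$. Orbits in this quadrant are unbounded in one direction of time.

In each case, Fubini's theorem transfers the conclusion from the planes to $Z$. □

## 5. Reverse-Engineering a Tolerant Game

Symmetric layers achieve tolerance with at least $L(K-1)(m-1)$ linear conservation laws. We now determine how few can suffice. The packing argument below follows Foucart et al. (2010, Lemma 2.4), with blocks in place of coordinates. See also Linial & Novik (2006).

**Theorem 10.** *Suppose that the network is bipartite or has two actions per agent, and that it tolerates every set of $t$ agents, where $1\le t\le n$. Then $k\ge\min(2t,n)$, and every agent whose score can change has at least $2t+1$ neighbors. If $t\ge2$, then*

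$$k\ \ge\ \tfrac19\,t\ln(en/t).$$

*Proof.* Let $|T|\le t$ and $z\in C\setminus\{0\}$. By Theorem 2 and Lemma 3, $\Phi_T(z)+\Phi_T(-z)>0$. That is,

$$\sum_{i\in T}\operatorname{osc}z_i<\sum_{j\notin T}\operatorname{osc}z_j.\tag{5}$$

Taking $T$ to index the $t$ largest blocks shows that $z$ has at least $2t+1$ nonzero blocks. So $C$ intersects the sum of any $\min(2t,n)$ spaces $Z_i$ trivially, and $k\ge\min(2t,n)$. If the score of agent $i$ can change, then by skew-symmetry one of her columns of $M$ is nonzero. This column lies in $C$ and is supported on her neighbors, which gives the degree bound.

If $w\in Z$ has at most $t$ nonzero blocks, then (5) and the triangle inequality give $\|w+z\|\ge\|w\|$ for all $z\in C$. The map to the $k$-dimensional normed space $Z/C$ therefore preserves the norm of $w$.

Now let $t\ge2$. Put $r=\lfloor t/2\rfloor\ge t/3$ and $\nu=\lfloor n/r\rfloor\ge n/t$. Choose $r$ disjoint groups of $\nu$ agents, and a unit vector $\xi_i\in Z_i$ for each agent. A *word* is a sum of one vector $\pm\xi_i$ from each group. There are $(2\nu)^r$ words, each of norm $r$. Two words that differ in $j$ groups are at distance $2j$.

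At most $2^r(2\nu)^{r/2}$ words differ from a given word in fewer than $r/2$ groups. A greedy choice thus yields at least $(\nu/2)^{r/2}$ words at pairwise distance at least $r$. Their differences have at most $t$ nonzero blocks, so these distances persist in $Z/C$. There, the open balls of radius $r/2$ around the chosen words are disjoint and lie in a ball of radius $3r/2$. Comparing volumes gives

$$(\nu/2)^{r/2}\le3^k.$$

Hence $t\ln(n/(2t))\le(6\ln3)k$, an inequality that is trivial when $n<2t$. Since also $t\le k$,

$$t\ln(en/t)\le\bigl(6\ln3+\ln(2e)\bigr)k\le9k.\qquad□$$

For the matching construction we use the theorem of Kashin (1977) and Garnaev & Gluskin (1984), in the form given by Foucart et al. (2010, Theorem 1.1). There is an absolute constant $c_0\ge1$ such that, for all integers $1\le r<N$, some subspace of $\mathbb R^N$ of codimension at most $r$ consists of vectors satisfying

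$$\|v\|_2\le c_0\sqrt{\ln(eN/r)/r}\;\|v\|_1.\tag{6}$$

**Theorem 11.** *Let $n$ be even, $m\ge2$ and $1\le t\le n$. Let $\hat x$ be any fully mixed profile of $n$ agents with $m$ actions each. There is a bipartite network zero-sum game that has $\hat x$ as an equilibrium and tolerates every set of $t$ agents. It has*

$$k=O\bigl(m^3t\ln(en/t)\bigr)\qquad\text{and}\qquad O\bigl(nm^2t\ln(en/t)\bigr)\text{ edges},$$

*with absolute implied constants.*

*Proof.* Split the agents into two sides of size $N=n/2$, each indexed by $\{1,\dots,N\}$. Set

$$r=\lceil4c_0^2m^2t\ln(en/t)\rceil\ge t.$$

Take the subspace in (6), or the zero subspace if $r\ge N$. By Cauchy–Schwarz, its vectors satisfy

$$\sum_{i\in S}|v_i|\le\frac{\|v\|_1}{2m}\qquad\text{whenever }|S|\le t.\tag{7}$$

For each side and each action $a$, also impose orthogonality to the vector $(\hat x_{i,a}-1/m)_i$. The resulting subspace $D$ has codimension $r'\le r+2m$.

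Choose a matrix $G$ whose columns form a basis of $D$ and in which $N-r'$ rows form an identity matrix. Then $\Omega=GG^{\mathsf T}$ is symmetric, has image $D$, and has at most $N+2Nr'$ nonzero entries. For $i\in V_1$ and $j\in V_2$, set

$$A^{ij}=\Omega_{ij}I_m,\qquad A^{ji}=-\Omega_{ij}I_m.$$

Each edge is thus a weighted $m$-action Matching Pennies game. The uniform profile is an equalizer. So is $\hat x$, because $\Omega$ annihilates $D^\perp$.

Neither $k$ nor compensability depends on the reference equilibrium, so take $x^*$ uniform. Then $W=\Omega\otimes(I-\mathbf 1\mathbf 1^{\mathsf T}/m)$. The space $C$ consists of those $z\in Z$ with $(z_{i,a})_i\in D$ for each side and each action $a$. In particular, $k=2(m-1)r'$.

The entries of $z_i$ sum to zero, so $\max z_i\ge\|z_i\|_1/(2m-2)$. Also $\operatorname{osc}z_i\le\|z_i\|_1$. Let $|T|\le t$ and $z\in C\setminus\{0\}$. Applying (7) to each side and each action gives

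$$\Phi_T(z)=\sum_i\max z_i-\sum_{i\in T}\operatorname{osc}z_i\ge\Bigl(\frac1{2m-2}-\frac1{2m}\Bigr)\sum_i\|z_i\|_1>0.$$

Lemma 3 and Theorem 2 now give tolerance. □

Since $\hat x$ is an interior equilibrium, this game implements the conservation law centered at $\hat x$ for all charges, as in Nagarajan et al. (2020, Theorem 7). For fixed $m$ and $t=o(n)$, it constrains only $o(n)$ linear directions.

**Remark 3.** *The logarithm in Theorem 10 requires $t\ge2$. For even $n\ge4$, choose a skew-symmetric $n\times n$ matrix $B$ whose kernel is spanned by $(\cos(\pi j/n))_j$ and $(\sin(\pi j/n))_j$. Let agents $i$ and $j$ play Matching Pennies with weight $B_{ij}$. The profiles with $x_{j,1}-x_{j,2}=\pm\cos(\pi(j-i)/n)$ are equalizers in which only agent $i$ is pure. So this game tolerates any one dissenter with $k=2$.*

## 6. Discussion

Theorem 10 rests on actual escaping orbits. In the networks that it covers, no additional nonlinear invariant can therefore substitute for missing linear ones. Three questions remain.

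**Odd cycles with three or more actions:** Compensability is sufficient in these networks, but we have not proved that it is necessary. A dissenter with three actions can change her preferred action while her scores remain far from zero, so the proof of Lemma 5 does not extend.

**A single assignment of charges:** Tolerance concerns all sign patterns within $T$. An individual pattern can be recurrent without being compensable. For example, reversing every charge only reverses time. Lemma 4 and Theorem 9 treat two classes of individual patterns, and we leave the general classification open.

**Dependence on the number of actions:** Our bounds on $k$ match for fixed $m$. We do not know the optimal dependence on $m$.

## 7. Conclusion

The same-sign hypothesis for games with charges can be weakened substantially, and the linear conservation laws determine by how much. In bipartite and two-action networks with an interior equilibrium, tolerance of negative charges is equivalent to a decoding condition on these laws. Symmetric layers meet the condition by repetition. For a fixed number of actions and $t\ge2$, better codes meet it with $O(t\ln(en/t))$ laws, and no network in these classes improves on this by more than a constant factor.
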